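# THINNED LATTICE ARRAYS FOR CONVEX PHASELESS SUPER-RESOLUTION: NEARLY MATCHING BOUNDS ON THE NUMBER OF RECEIVERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Salehi, Jaganathan and Hassibi [1] showed that five masks, produced from three transmitter sites, allow a convex program to recover a well-separated signal with non-vanishing low-frequency spectrum from the intensities at $2K+1$ consecutive receivers. We determine, up to logarithmic factors, how many receivers this program needs when the signal has at most $k$ spikes. Measurements are noiseless, and all transmitters and receivers lie on the half-wavelength lattice. For a wide range of the shifts allowed in [1], the same five masks succeed with $\tilde O(\sqrt{kK})$ of the receivers, under separation and non-vanishing conditions of the same form. For a fixed number $d+1$ of sites, $\tilde O(k^{1-1/d}K^{1/d})$ receivers suffice. Conversely, once $k$ exceeds a constant depending on $d$, the program needs $\Omega(k^{1-1/d}K^{1/d})$ receivers to recover all such signals. This holds for every lattice placement and any number of illuminations. Below this threshold there are also scenes that no algorithm can distinguish from a displaced copy with a small amount of added clutter.

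**Index Terms:** Super-resolution, phase retrieval, sparse arrays, direction of arrival, semidefinite relaxation, lower bounds.

## 1. Introduction

The resolution of a sensor array is set by its aperture, while much of its cost is set by the number of sensors. For sparse scenes these quantities can be decoupled, provided that the sensors record phase. The lowest $2K+1$ Fourier coefficients locate spikes separated at scale $1/K$ [3], and for $k$ spikes a random subset of about $k$ coefficients is enough, up to logarithms [4, 5].

Sensors that record only intensity need additional illuminations. Three modulation masks, which go back to [6], were shown in [2] to permit phaseless super-resolution by a lifted $\ell_1$ program; a gridless version appears in [7]. These masks can be produced from two transmitter sites. Our starting point is [1], which uses a third site to obtain a flexible family of five masks. The guarantees of [1, 2, 7] are proved for a full uniform array. A remark in [1] proposes applying the method to co-prime and nested arrays [8, 9], which have only $O(\sqrt K)$ sensors.

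Nearly linear sample counts are known for other phaseless systems. They use specially structured sensing vectors [10], coded optical elements [11], or masks that isolate a pixel known to be non-zero [12]. These designs are not limited to a few point sources. Lower bounds for lifted $\ell_1$ minimization are known for Gaussian measurements [13], but do not apply to designed arrays.

We ask how far the array can be thinned when the number of sites is fixed. We work in the noiseless lattice model of [1] and require its program to recover every separated $k$-sparse signal with non-vanishing spectrum. For $k$ above a constant, the answer with $d+1$ sites is $k^{1-1/d}K^{1/d}$, up to logarithms. Thus two sites allow a saving of at most a constant factor, while the three sites of [1] bring the count down to about $\sqrt{kK}$. The upper bound combines familiar tools. The main contribution is the lower bound, which makes no connectivity or aperture assumption on the array.

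Section 2 states the results and Section 3 interprets them for two imaging systems. Sections 4 and 5 prove the upper and lower bounds. Two analytic lemmas are proved after the references.

## 2. Main Result

Write $e(s)=e^{2\pi i s}$. Signals $x\in\mathbb C^N$ are indexed by $\mathbb Z_N$. For $m,l\in\mathbb Z$, let $f_m[t]=e(mt/N)$ and let $D^{(l)}$ be the diagonal matrix with entries $e(lt/N)$. The DFT of $x$ is $y[m]=f_m^\star x$, and $f_m^\star D^{(l)}x=y[m-l]$.

A design consists of integer *sites* $l_0,\dots,l_d$, a set $A\subset\mathbb Z$ of $n$ *receivers*, and masks

$$D_r=\sum_{a=0}^d c_{r,a}D^{(l_a)},\qquad c_{r,a}\in\mathbb C,\quad 0\le r\le R-1. \tag{1}$$

Translating sites and receivers together, we may take $l_0=0$. The measurements are

$$Z[m,r]=|f_m^\star D_rx|^2=\Big|\sum_{a=0}^d c_{r,a}\,y[m-l_a]\Big|^2,\qquad m\in A. \tag{2}$$

With $\|X\|_1$ the sum of the moduli of the entries, the program of [1] is

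$$\begin{aligned}&\text{minimize}&&\|X\|_1\\&\text{subject to}&&f_m^\star D_rXD_r^\star f_m=Z[m,r],\quad m\in A,\ 0\le r\le R-1,\\&&&X\succeq0.\end{aligned}\tag{3}$$

A subset of $\mathbb Z_N$ is *$\Delta$-separated* if its points are at cyclic distance at least $\Delta$ from one another. The theorem of [1] takes $A=\{-K,\dots,K\}$ and the case $d=2$ of the masks

$$I,\qquad I+D^{(l_a)},\qquad I-iD^{(l_a)},\qquad 1\le a\le d, \tag{4}$$

with $\gcd(l_1,l_2)=1$ and $|l_1|+|l_2|\le2K$. It states that $xx^\star$ is the unique optimizer if the support of $x$ is $CN/K$-separated and $y$ has no zero on $A$.

Below, $C,c$ denote positive numerical constants and $C_d,c_d$ positive constants depending only on $d$. Their values may change from line to line. We compare signals using

$$\operatorname{dist}(x,\tilde x)=\min_{\alpha\in\mathbb R}\|\tilde x-e^{i\alpha}x\|_1 .$$

### 2.1. Contribution

The first theorem thins the array while keeping the masks and the program.

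**Theorem 2.1.** *There is a numerical constant $\Gamma\ge1$ with the following property. Let $d\ge1$, $K\ge2$ and $1\le k\le K$ be integers. Use the $2d+1$ masks (4), where either*

- *(i) $l_a=L^{a-1}$ for $1\le a\le d$, with $L=\lfloor(2K+1)^{1/d}\rfloor$; or*
- *(ii) $d=2$, and $0<l_1<l_2$ are any co-prime integers with $l_1+l_2\le 2K$ and $\sqrt{K/k}\le l_2\le\sqrt{kK}$.*

*Then there is a set $A\subseteq\{-K,\dots,K\}$ with*

$$|A|\le C_d\,\big(k\log^2(2k)\log K\big)^{1-1/d}K^{1/d} \tag{5}$$

*such that, for every $N$, the unique optimizer of (3) is $xx^\star$ whenever*

1. *the support of $x$ has at most $k$ points and is $\Gamma N/K$-separated;*
2. *$y[m]\neq0$ for all $m\in A$.*

*Moreover, suppose that $x'\in\mathbb C^N$ has the same measurements as such an $x$, and that the union of the supports of $x$ and $\tilde x$ satisfies Condition 1. Then*

$$\operatorname{dist}(x,\tilde x)\le\|x'-\tilde x\|_1. \tag{6}$$

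Inequality (6) says that adding a little clutter to $\tilde x$ cannot make it look like a very different scene $x$. The second theorem shows that both conclusions fail for substantially smaller arrays.

**Theorem 2.2.** *Let $d,\Delta\ge1$ be integers, put $M=\lfloor N/\Delta\rfloor$, and let $2\le k\le M$. For any integer sites $l_1,\dots,l_d$ there are $S\subset\mathbb Z_N$ and $\tau\in\mathbb Z_N$ such that $S\cup(S+\tau)$ is $\Delta$-separated, has at most $k$ points, and has the following property.*

*Let $x$ vanish off $S$ and have independent entries, uniform on the unit circle, on $S$. Let $\tilde x[t]=x[t-\tau]$. Fix any set $A$ of $n$ integers and any $0<\varepsilon\le1/10$. With probability at least*

$$1-\frac{C_d}{\varepsilon^2}\left(\frac{n}{k^{1-1/d}M^{1/d}}+k^{-1/(d+1)}\right), \tag{7}$$

*the DFT of $x$ has no zero and there is an $x'\in\mathbb C^N$ such that:*

1. *$x'$ and $x$ have the same measurements on $A$ under every mask of the form (1);*
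2. *$\|x'-\tilde x\|_1\le\varepsilon\|x\|_1$, although $\operatorname{dist}(x,\tilde x)\ge(1-\varepsilon)\|x\|_1$;*
3. *$X'=\frac12(xx^\star+x'x'^\star)$ is feasible for (3), has the same trace as $xx^\star$, and satisfies $\|X'\|_1\le0.9\,\|xx^\star\|_1$.*

The spikes in this example have equal strength, and their support is chosen before the receivers are placed. By item 3, adding a trace penalty to (3) does not help. By items 1 and 2, every estimator errs by at least $(\frac12-\varepsilon)\|x\|_1$ on one of $x$ and $x'$.

Let $n_d(N,\Delta,k)$ be the least number of receivers in a design with $d+1$ sites for which (3) recovers every $k$-sparse signal with $\Delta$-separated support and nowhere-vanishing DFT.

**Corollary 2.3.** *For each $d$ there is $k_0(d)$ such that, for $k_0(d)\le k\le M=\lfloor N/\Delta\rfloor$,*

$$c_d\,k^{1-1/d}M^{1/d}\ \le\ n_d(N,\Delta,k)\ \le\ C_d\,k^{1-1/d}M^{1/d}\,(\log^2k\,\log M)^{1-1/d}.$$

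*Proof.* For the upper bound, apply Theorem 2.1 with $K=\lceil\Gamma N/\Delta\rceil$, which is of order $M$. For the lower bound, take $\varepsilon=1/10$. Then (7) is positive if $k\ge k_0(d)$ and $n<c_dk^{1-1/d}M^{1/d}$. ∎

The lower bound concerns program (3) and recovery in the presence of clutter. It does not rule out identification of exactly sparse signals. With $l_1=1$ and a non-vanishing spectrum, Prony's method achieves that from $2k$ consecutive receivers. We make no claim about random supports, positions off the lattice, or measurement noise.

## 3. Applications

### 3.1. Phaseless Direction of Arrival Estimation

In the narrow-band model of [1], a transmitter at $-l\lambda/2$ and a receiver at $m\lambda/2$ observe a target at angle $\vartheta$ with phase factor $e^{i\pi(m-l)\sin\vartheta}$. Here $\lambda$ is the wavelength. On the grid $\sin\vartheta=-2t/N$, the received field is $y[m-l]$. Driving $d+1$ sites with arbitrary amplitudes and phases therefore gives exactly (2), and $M$ counts the angular resolution cells.

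For $k$ above a constant, Corollary 2.3 gives the following receiver counts for program (3).

| Sites | Illuminations that suffice | Receivers, up to logarithms |
|---|---|---|
| 2 | 3 | $M$ |
| 3 | 5 | $\sqrt{kM}$ |
| 4 | 7 | $k^{2/3}M^{1/3}$ |

Further illuminations from the same sites do not improve any row.

**Remark.** A co-prime or nested array with aperture of order $M$ has $O(\sqrt M)$ receivers. With three sites, Corollary 2.3 limits a uniform guarantee for (3) to a *bounded* number of targets, on these arrays and on every other lattice array of that size. This limits the extension proposed in [1]. With phase measurements, Lemma 4.1 below gives arrays of the same size on which $\ell_1$ minimization recovers order $\sqrt M/\log^3M$ targets.

### 3.2. Coherent Diffraction Imaging

In the discretized one-dimensional diffraction model of [1], sites correspond to tilted beams and receivers to detector pixels. Suppose all $N$ frequencies are accessible. Take $\Delta=1$, so that no separation is assumed, and read receiver indices modulo $N$. Three beams and five exposures then allow (3) to recover every $k$-sparse object with non-vanishing DFT from $\tilde O(\sqrt{kN})$ pixels. For $k$ above a constant, order $\sqrt{kN}$ pixels are necessary.

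This is consistent with the $O(k\log N)$ count of [12]. The masks used there modify a single pixel, and writing such a mask in the form (1) takes at least $N-1$ beams.

## 4. Proof of Theorem 2.1

We start from a small set $\Omega$ of frequencies that would suffice if phases were known. The proof then has two steps: we enlarge $\Omega$ to an array that is connected by the shifts, and we show that (3) succeeds on this array.

**Lemma 4.1.** *There is a numerical constant $\Gamma\ge1$ such that, for $K\ge2$ and $1\le k\le K$, some $\Omega\subseteq\{-K,\dots,K\}$ with $|\Omega|\le Ck\log^2(2k)\log K$ has the following property. Given at most $k$ points $t_j\in\mathbb R/\mathbb Z$ at mutual distance at least $\Gamma/K$, and numbers $\sigma_j$ of modulus one, there is a trigonometric polynomial $q$ with frequencies in $\Omega$ such that $q(t_j)=\sigma_j$ and $|q|<1$ elsewhere.*

This certificate is of the kind used in [3, 4, 5]. We need a single $\Omega$ for all supports and signs, so a proof is included in Section 6.

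**Step 1: the array.** Joining random frequencies by short paths is known in magnetic resonance imaging [14]. The count below is a graph version of the classical estimate for joining points in a cube [15].

Let $B=2K+1$. Form the graph on $\{-K,\dots,K\}$ in which two vertices are adjacent if they differ by one of $l_1,\dots,l_d$. Put

$$p=\min\{B,\ Ck\log^2(2k)\log K\},\qquad h=\lfloor(B/p)^{1/d}\rfloor\ge1,\qquad \ell=3dh,$$

with $C$ large enough that $p\ge|\Omega|$ and $p\ge\min\{B,3k\}$. We claim that the graph is connected and that every ball of radius $\ell$ has at least $h^d$ vertices.

In case (i), write $m+K=\sum_{a=1}^d z_aL^{a-1}$, with $0\le z_a<L$ for $a<d$. Let $L'=\lfloor B/L^{d-1}\rfloor\ge L$. The vertices with $z_d<L'$ form a full grid of dimensions $L\times\dots\times L\times L'$, and every other vertex is adjacent to this grid. Since $h\le L$, each grid vertex lies in a subgrid with $h$ vertices on each side. This proves the claim.

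In case (ii), we have $h\le\sqrt{K/k}\le l_2$. Each residue class modulo $l_2$ is a path with at least $\lfloor B/l_2\rfloor\ge K/l_2\ge h$ vertices. From any vertex $m$, the class of $m+l_1$ can be reached in at most two steps. Indeed, if $m+l_1>K$, then both $m-l_2$ and $m-l_2+l_1$ are vertices. By co-primality all classes can be reached, and $h$ distinct classes can be reached within $2(h-1)$ steps. A further $h-1$ steps reach $h$ vertices in each class. This proves the claim.

Take a maximal set $W$ of vertices at mutual graph distance greater than $2\ell$. The balls of radius $\ell$ about its points are disjoint, so $|W|\le B/h^d\le2^dp$. Every vertex is within $2\ell$ of $W$. Hence $W$ becomes connected when points at distance at most $4\ell+1$ are joined.

Choose a spanning tree of these links and replace each link by a shortest path. Also join each point of $\Omega$ to $W$ by a shortest path. The union $A$ is connected, contains $\Omega$, and satisfies

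$$|A|\le(4\ell+1)|W|+2\ell p\le C_d\,p^{1-1/d}B^{1/d}.$$

This gives (5).

**Step 2: recovery.** We first repeat the completion argument of [1], in Gram form. Let $X=UU^\star$ be feasible and put $v_m=U^\star f_m$. If $m$ and $m'=m-l_a$ both lie in $A$, the masks (4) prescribe the norms of

$$v_m,\qquad v_{m'},\qquad v_m+v_{m'},\qquad v_m+iv_{m'}.$$

By polarization, $v_m^\star v_{m'}=y[m]\overline{y[m']}$. The unit vectors $v_m/\overline{y[m]}$ and $v_{m'}/\overline{y[m']}$ thus have inner product one, so they coincide. Since $A$ is connected,

$$f_m^\star Xf_{m'}=y[m]\overline{y[m']}\qquad\text{for all }m,m'\in A. \tag{8}$$

Let $S$ be the support of $x$. Apply Lemma 4.1 to the points $t/N$ and signs $x[t]/|x[t]|$, for $t\in S$, and put $\mathbf q[t]=q(t/N)$. The vector $\mathbf q$ lies in the span of $\{f_m:m\in A\}$, so (8) gives

$$\|xx^\star\|_1=|\mathbf q^\star x|^2=\mathbf q^\star X\mathbf q\le\sum_{t,t'}|\mathbf q[t]|\,|\mathbf q[t']|\,|X[t,t']|\le\|X\|_1 .$$

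Equality forces $X$ to vanish outside $S\times S$. In that case (8) and Lemma 4.1 show that $\sigma^\star(X-xx^\star)\sigma'=0$ for all vectors $\sigma,\sigma'$ with unimodular entries on $S$. Such vectors span $\mathbb C^S$, so $X=xx^\star$.

To prove (6), apply (8) to $X=x'x'^\star$. It follows that the DFT of $x'$ equals $e^{i\alpha}y$ on $A$, for some $\alpha$. If $\tilde x\ne e^{i\alpha}x$, choose $\mathbf q$ to interpolate the signs of $\tilde x-e^{i\alpha}x$. Then

$$\|\tilde x-e^{i\alpha}x\|_1=\mathbf q^\star(\tilde x-e^{i\alpha}x)=\mathbf q^\star(\tilde x-x')\le\|\tilde x-x'\|_1. \qquad∎$$

## 5. Proof of Theorem 2.2

By (2), the measurements do not change if $y$ is multiplied by a unimodular function that is constant on each set $\{m-l_0,\dots,m-l_d\}$ with $m\in A$. Locally constant phases are a known source of ambiguity in phase retrieval [16]. Here the array may be connected, and the new signal must stay close to a sparse one in $\ell_1$.

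The proof has three steps. We choose a support for which $y$ varies slowly along all the shifts. We then approximate the multiplier that translates $x$ by one that the array cannot detect. Finally, we compare the two resulting signals.

We may assume $k\ge(80(d+1))^{d+1}$, since otherwise (7) is negative for a suitable $C_d$. Put

$$\rho=(k/M)^{1/d}\le1,\qquad \beta=\rho n/k+k^{-1/(d+1)}.$$

Thus $\beta$ is the quantity in parentheses in (7).

**Step 1: the support.** We adapt the standard construction of a progression inside a Bohr set [17, Chapter 4].

**Lemma 5.1.** *There are integers $t_0,\dots,t_d$ and $J_0\ge\dots\ge J_d\ge1$ such that:*

- *(a) $V=\prod_\nu J_\nu$ satisfies $(8(d+1))^{-(d+1)}k\le V\le k/2$;*
- *(b) $J_\nu\cdot\min_{z\in\mathbb Z}|t_\nu l_a/N-z|\le\rho/8$ for all $\nu$ and $a$;*
- *(c) the points $t(j)=\sum_\nu j_\nu t_\nu$, with $0\le j_0\le J_0$ and $0\le j_\nu<J_\nu$ for $\nu\ge1$, are distinct modulo $N$ and $\Delta$-separated.*

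*Proof.* Consider the lattice of vectors

$$\Big(\frac uM,\ \frac{u\Delta l_1/N-z_1}{\rho},\ \dots,\ \frac{u\Delta l_d/N-z_d}{\rho}\Big),\qquad u,z_1,\dots,z_d\in\mathbb Z.$$

Its determinant is $1/(M\rho^d)=1/k$. Minkowski's second theorem [17, Chapter 3], applied to $[-1,1]^{d+1}$, gives linearly independent lattice vectors $v_0,\dots,v_d$ with $\prod_\nu\|v_\nu\|_\infty\le1/k$. Write $u_\nu/M$ for the first coordinate of $v_\nu$.

Start with $J_\nu=\lceil(8(d+1)\|v_\nu\|_\infty)^{-1}\rceil$, which gives the lower bound in (a). While the product exceeds $k/2$, decrease some $J_\nu\ge2$ by one. Each such step at most halves the product, so (a) holds at the end. Reorder so that the $J_\nu$ are non-increasing. Then $J_0\ge V^{1/(d+1)}\ge10$.

Set $t_\nu=0$ if $J_\nu=1$, and $t_\nu=\Delta u_\nu$ otherwise. Whenever $J_\nu\ge2$,

$$J_\nu\|v_\nu\|_\infty\le2(J_\nu-1)\|v_\nu\|_\infty<\frac1{4(d+1)},$$

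and (b) follows.

For distinct indices $j,j'$ as in (c), the lattice vector $\sum_\nu(j_\nu-j'_\nu)v_\nu$ is non-zero and has sup norm below $1/4$. Its integer $u$ is non-zero, since otherwise $|z_a|<\rho/4$ would force all $z_a=0$. Hence $t(j)-t(j')=\Delta u$ has modulus between $\Delta$ and $N/4$. This proves (c). ∎

Let $\mathcal I=\prod_\nu\{0,\dots,J_\nu-1\}$, and take $S=t(\mathcal I)$ and $\tau=t_0$. Then $\|x\|_1=V$, and $S\cup(S+\tau)$ is $\Delta$-separated with $V(1+1/J_0)\le1.1V\le k$ points.

**Step 2: the multiplier.** Put $P_\nu=4J_\nu$. Let $\mathcal T=\prod_{\nu=0}^d\mathbb R/P_\nu\mathbb Z$, with unnormalized Lebesgue measure, so that $|\mathcal T|=4^{d+1}V$. Its characters are $\gamma_j(w)=e(\sum_\nu j_\nu w_\nu/P_\nu)$ for $j\in\mathbb Z^{d+1}$. Define

$$\omega(m)=\big(-P_\nu t_\nu m/N\big)_{\nu=0}^d\in\mathcal T,\qquad\text{so that}\qquad\gamma_j(\omega(m))=e(-m\,t(j)/N).$$

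By Lemma 5.1(b), all the points $\omega(m-l_a)$ lie in the closed axis-parallel cube $Q_m$ of side $\rho$ centred at $\omega(m)$.

Call a function on $\mathcal T$ *admissible* if it is continuous, and is smooth on each closed cell of some finite product partition. For such $g$, define

$$\|g\|_H^2=\sum_{I\subseteq\{0,\dots,d\}}\int_{\mathcal T}|\partial_Ig|^2,$$

where $\partial_I$ differentiates once in each variable in $I$. Tangential derivatives of $g$ agree across the faces of the cells, so we may integrate by parts once in each variable. Writing $\hat g(j)$ for the coefficient of $\gamma_j$ in $g$, Parseval's identity gives

$$\|g\|_H^2=|\mathcal T|\sum_j|\hat g(j)|^2\prod_\nu\big(1+(2\pi j_\nu/P_\nu)^2\big).$$

For $P\ge 2$ we have $\sum_{j\in\mathbb Z}(1+(2\pi j/P)^2)^{-1}\le1+P/2\le P$. Hence $\sum_j|\hat g(j)|\le\|g\|_H$ by Cauchy–Schwarz.

Associate to $g$ the signal $x_g[t]=\sum_{j:\,t(j)\equiv t}\hat g(j)$, where $j$ ranges over $\mathbb Z^{d+1}$ and the congruence is modulo $N$. Then

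$$f_m^\star x_g=g(\omega(m)),\qquad\|x_g\|_1\le\|g\|_H. \tag{9}$$

The key estimate is the following lemma, proved in Section 7.

**Lemma 5.2.** *Let $G_0(w)=e(w_0/P_0)$. Given any $n$ closed axis-parallel cubes of side $\rho\le1$ in $\mathcal T$, there is an admissible $G$ with $|G|=1$ that is constant on each cube and satisfies*

$$\|G-G_0\|_H^2\le C_d\big(\rho n+|\mathcal T|/P_0\big).$$

Apply it to the cubes $Q_m$, $m\in A$. Since $V\ge c_dk$ and $J_0\ge V^{1/(d+1)}$,

$$\|G-G_0\|_H^2\le C_d\,\beta V. \tag{10}$$

The function $G$ does not depend on the entries of $x$.

**Step 3: the competing signal.** Let $\xi_j=x[t(j)]$ for $j\in\mathcal I$, and put $\Psi=\sum_{j\in\mathcal I}\xi_j\gamma_j$. Then $x=x_\Psi$ and $\tilde x=x_{G_0\Psi}$. Define $x'=x_{G\Psi}$.

By (9), the DFT of $x'$ is $y'[m]=G(\omega(m))\,y[m]$. For $m\in A$, the constancy of $G$ on $Q_m$ gives

$$y'[m-l_a]=G(\omega(m))\,y[m-l_a],\qquad0\le a\le d.$$

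In view of (2), this proves item 1 and the feasibility of $X'$. Also $|y'|=|y|$ everywhere, so $\|x'\|_2=\|x\|_2$ and the traces agree.

The $\xi_j$ are orthonormal random variables. For $j\in\mathcal I$, the derivatives $\partial_I\gamma_j$ are bounded by $(\pi/2)^{d+1}$. Using (9), the product rule and (10), we obtain

$$\mathbb E\|x'-\tilde x\|_1^2\le\mathbb E\|(G-G_0)\Psi\|_H^2=\sum_{j\in\mathcal I}\|(G-G_0)\gamma_j\|_H^2\le C_d\,\beta V^2 .$$

By Lemma 5.1(c), $x^\star\tilde x$ is a sum of fewer than $V$ terms $\overline{\xi_{j+(1,0,\dots,0)}}\,\xi_j$, which are again orthonormal. Thus $\mathbb E|x^\star\tilde x|^2\le V\le C_d\beta V^2$. By Markov's inequality, with probability at least (7),

$$\|x'-\tilde x\|_1\le\varepsilon V\qquad\text{and}\qquad|x^\star\tilde x|\le\varepsilon V. \tag{11}$$

In addition, the DFT of $x$ almost surely has no zero.

Assume (11). The entries of $\tilde x-e^{i\alpha}x$ have modulus at most $2$, so

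$$\|\tilde x-e^{i\alpha}x\|_1\ge\tfrac12\|\tilde x-e^{i\alpha}x\|_2^2\ge V-|x^\star\tilde x|\ge(1-\varepsilon)V.$$

This proves item 2.

The matrix $xx^\star+\tilde x\tilde x^\star$ has at most $(1.1V)^2$ non-zero entries. Its squared Frobenius norm is $2V^2+2|x^\star\tilde x|^2\le2.02V^2$. Furthermore, $\|x'x'^\star-\tilde x\tilde x^\star\|_1\le(2\varepsilon+\varepsilon^2)V^2\le0.21V^2$. By Cauchy–Schwarz,

$$\|X'\|_1\le\tfrac12\big(1.1\sqrt{2.02}+0.21\big)V^2<0.9\,V^2=0.9\,\|xx^\star\|_1 .$$

This proves item 3. ∎

## 6. Proof of Lemma 4.1

We interpolate with a localized kernel and its derivative, as in [3], and then move the interpolant into the space $\mathcal P_\Omega$ of trigonometric polynomials with frequencies in $\Omega$. Let $\Gamma$ be a large integer, to be fixed at the end, and put $s=\Gamma^4k$. The constants $C,c$ in this section do not depend on $\Gamma$.

**Choice of $\Omega$.** We use the following consequence of [18, Theorem 3.7]. For all sufficiently large $B$ and $s$ with $s\le B$, there is a matrix $\mathsf F$ consisting of $O(s\log^2s\log B)$ rescaled rows of the $B$-point DFT matrix, possibly repeated, such that

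$$\tfrac12\|u\|_2^2\le\|\mathsf Fu\|_2^2\le\tfrac32\|u\|_2^2\qquad\text{for all $s$-sparse }u\in\mathbb C^B.$$

Take $B=2K+1$ and let $\Omega\subseteq\{-K,\dots,K\}$ index these rows. If $B<s$, take $\Omega=\{-K,\dots,K\}$ instead, in which case (12) below is trivial. For fixed $\Gamma$, the size of $\Omega$ is as required in both cases.

Suppose $\mathsf Fu=0$. Split $u$ into blocks $u_0,u_1,\dots$ of $s$ entries, in decreasing order of modulus. Then

$$\sum_{\nu\ge1}\|u_\nu\|_2\le\|u\|_1/\sqrt s\qquad\text{and}\qquad\|u_0\|_2\le\sqrt3\sum_{\nu\ge1}\|u_\nu\|_2 .$$

Hence $\|u\|_2\le3\|u\|_1/\sqrt s$.

Let $g$ be a trigonometric polynomial of degree at most $K$ whose coefficients vanish on $\Omega$. Apply the last inequality to the samples $g(t+j/B)$, $0\le j<B$, and average over $t$. This gives

$$\|g\|_{L^2}\le3\sqrt{B/s}\,\|g\|_{L^1}. \tag{12}$$

**Uniform approximation.** Put $\kappa=\lfloor K/2\rfloor$. We claim that every trigonometric polynomial $F$ of degree at most $\kappa$ satisfies

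$$\min_{q\in\mathcal P_\Omega}\|F-q\|_\infty\le9\sqrt{B/s}\,\|F\|_{L^2}. \tag{13}$$

By Hahn–Banach, the left side equals $|\int F\,d\bar\mu|$ for a measure $\mu$ of total variation at most one whose Fourier coefficients vanish on $\Omega$. Let $g$ be the convolution of $\mu$ with the de la Vallée Poussin kernel of degree $2\kappa-1$. This kernel has $L^1$ norm at most $3$, and its coefficients equal one on $\{-\kappa,\dots,\kappa\}$. Thus $\int F\,d\bar\mu=\int F\bar g$ and $\|g\|_{L^1}\le3$. Cauchy–Schwarz and (12) now give (13).

**Interpolation.** Let

$$\Phi(t)=\left(\frac{\sin(\pi(\kappa+1)t)}{(\kappa+1)\sin(\pi t)}\right)^2,\qquad\Phi_1=\frac{K\,\Phi'}{\Phi''(0)}.$$

Both have degree $\kappa$, and $\Phi''(0)=-\frac{2\pi^2}3\kappa(\kappa+2)$. We have $\Phi(0)=1$, $\Phi'(0)=\Phi_1(0)=0$ and $\Phi_1'(0)=K$. With $|t|$ the distance to zero on the circle, the standard bounds for the Fejér kernel read

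$$0\le\Phi(t)\le1-c\min\{1,K^2|t|^2\}, \tag{14}$$

$$|\Phi^{(\ell)}(t)|+|\Phi_1^{(\ell)}(t)|\le CK^\ell(1+K|t|)^{-2},\qquad\ell=0,1,2. \tag{15}$$

Let $I_j$ be the arc of points for which $t_j$ is a nearest node. For $t\in I_j$, separation gives

$$\sum_{j'\ne j}(1+K|t-t_{j'}|)^{-2}\le C\Gamma^{-2}.$$

For a vector $z=(a_j,b_j)_j$, put

$$F_z(t)=\sum_j\big(a_j\Phi(t-t_j)+b_j\Phi_1(t-t_j)\big).$$

By (15), $\|F_z\|_\infty\le C\|z\|_\infty$ and $\|F_z\|_{L^1}\le C(k/K)\|z\|_\infty$. Hence $\|F_z\|_{L^2}\le C\sqrt{k/K}\,\|z\|_\infty$. By (13), there is $q_z\in\mathcal P_\Omega$ with $\|q_z-F_z\|_\infty\le C\Gamma^{-2}\|z\|_\infty$.

Bernstein's inequality bounds the derivatives of $q_z-F_z$. Combining this with the estimate for the other nodes, we find that, for $t\in I_j$ and $\ell=0,1,2$,

$$\left|\frac{d^\ell}{dt^\ell}\Big(q_z(t)-a_j\Phi(t-t_j)-b_j\Phi_1(t-t_j)\Big)\right|\le\delta K^\ell\|z\|_\infty, \tag{16}$$

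where $\delta=C\Gamma^{-2}$. Take $\Gamma$ large enough that $\delta\le1/2$.

Write $\mathcal Jq=(q(t_j),q'(t_j)/K)_j$. From (15) and (16),

$$\|\mathcal Jq_z-z\|_\infty\le\delta\|z\|_\infty\qquad\text{and}\qquad\|q_z^{(\ell)}\|_\infty\le CK^\ell\|z\|_\infty .$$

Define $z_0=(\sigma_j,0)_j$ and $z_{\nu+1}=z_\nu-\mathcal Jq_{z_\nu}$. Then $\|z_\nu\|_\infty\le\delta^\nu$. The series $q=\sum_{\nu\ge0}q_{z_\nu}$ therefore converges in $\mathcal P_\Omega$, and $\mathcal Jq=z_0$.

The remainder $q(t)-\sigma_j\Phi(t-t_j)$ vanishes at $t_j$ together with its derivative. On $I_j$ it is bounded by $C\delta$, and its second derivative is bounded by $C\delta K^2$. Taylor's theorem and (14) give

$$|q(t)|\le1-(c-C\delta)\min\{1,K^2|t-t_j|^2\},\qquad t\in I_j.$$

Fixing $\Gamma$ so that $C\delta<c$ completes the proof. ∎

## 7. Proof of Lemma 5.2

We write the phase of $G_0$ as a combination of tent functions and flatten each tent on the cubes that it meets. The squared error for a tent is proportional to the total side length of those cubes.

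**Flattening in one variable.** Let $E$ be a finite union of arcs in a circle of circumference at least $4$, and let $|\cdot|$ denote length. Define

$$\varphi_E(v)=\min\big\{\,|[-1,v]\setminus E|,\ |[v,1]\setminus E|\,\big\}\qquad\text{for }-1\le v\le1,$$

and $\varphi_E=0$ on the rest of the circle. This function is continuous and piecewise linear, with $0\le\varphi_E\le1$ and $|\varphi_E'|\le1$. It is constant on every arc contained in $E$. For $E=\emptyset$ it is the tent $(1-|v|)_+$.

We have $|\varphi_E-\varphi_\emptyset|\le\min\{1,|E|\}$. For $v<-|E|/2$ the minimum defining $\varphi_E$ is its first term, and for $v>|E|/2$ it is the second. So $\varphi_E'=\varphi_\emptyset'$ almost everywhere outside $E\cup[-|E|/2,|E|/2]$, a set of length at most $2|E|$. With $\|\varphi\|_{H^1}^2=\int(|\varphi|^2+|\varphi'|^2)$, it follows that

$$\|\varphi_E\|_{H^1}\le2,\qquad\|\varphi_E-\varphi_\emptyset\|_{H^1}^2\le10|E|. \tag{17}$$

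**Flattening on the torus.** Let $b$ range over $\prod_\nu\{0,\dots,P_\nu-1\}$. Let $n_b$ be the number of cubes that meet the box $b+[-1,1]^{d+1}$. Each cube meets at most $4^{d+1}$ boxes, so $\sum_bn_b\le4^{d+1}n$.

Project these $n_b$ cubes onto coordinate $\nu$, translate by $-b_\nu$, and call the union $E(b,\nu)$. Then $|E(b,\nu)|\le\rho n_b$. Put

$$\chi_b(w)=\prod_\nu\varphi_{E(b,\nu)}(w_\nu-b_\nu),\qquad\chi_b^0(w)=\prod_\nu\varphi_\emptyset(w_\nu-b_\nu).$$

Each $\chi_b$ is constant on every one of the $n$ cubes. Indeed, it vanishes on a cube that misses its box, and all its factors are constant on a cube that meets its box.

The $H$ norm of a tensor product is the product of the $H^1$ norms of its factors. Replacing one factor at a time and using (17), we get

$$\|\chi_b-\chi_b^0\|_H^2\le C_d\,\rho\,n_b .$$

Define the real functions

$$\theta=\sum_b\frac{2\pi b_0}{P_0}\,\chi_b,\qquad\theta^0=\sum_b\frac{2\pi b_0}{P_0}\,\chi_b^0,$$

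and let $G=e^{i\theta}$. Then $G$ is admissible, unimodular and constant on each cube. Almost every point lies in at most $2^{d+1}$ boxes, so

$$\|\theta-\theta^0\|_H^2\le C_d\sum_b\|\chi_b-\chi_b^0\|_H^2\le C_d\,\rho n .$$

For the same reason, all the derivatives $\partial_I\theta$ and $\partial_I\theta^0$ are bounded by $C_d$ almost everywhere.

Now $\partial_Ie^{i\theta}$ equals $e^{i\theta}$ times a fixed polynomial in the derivatives $\partial_{I'}\theta$ with $I'\subseteq I$. This expression is Lipschitz in its arguments on bounded sets. Therefore

$$|\partial_I(e^{i\theta}-e^{i\theta^0})|\le C_d\sum_{I'\subseteq I}|\partial_{I'}(\theta-\theta^0)|$$

almost everywhere, and

$$\|G-e^{i\theta^0}\|_H^2\le C_d\,\rho n. \tag{18}$$

**Comparison with $G_0$.** Integer translates of the tent sum to one and reproduce linear functions. Thus $\theta^0$ depends only on $w_0$ and equals $2\pi w_0/P_0$ for $0\le w_0\le P_0-1$. So $e^{i\theta^0}=G_0$ outside the slab $P_0-1<w_0<P_0$, whose volume is $|\mathcal T|/P_0$. On the slab, both functions and their derivatives $\partial_I$ are bounded by $2\pi$. Hence

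$$\|e^{i\theta^0}-G_0\|_H^2\le C\,|\mathcal T|/P_0 .$$

Together with (18), this proves the lemma. ∎
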